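\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\mB{\mathbb B}
\def\mH{\mathbb H}
\def\mV{\mathbb V}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cU{\mathcal U}
\def\ve{\varepsilon}
\def\Dq{D_{\rm quant}}
\def\Db{D_{\rm box}}
\DeclareMathOperator\Id{Id}
\DeclareMathOperator\Leb{Leb}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\diver{div}

\title{Unavoidable dimensions of generalized incompressible flows,\\ through rigid bodies in higher dimension}
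\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\'erigot and Mirebeau \cite{MM16} attached a dimension to each minimizer of Brenier's relaxed shortest path problem for incompressible fluids in $\R^d$. We ask which values of this dimension can be forced by smooth data, in the sense that the minimizer is unique. Linear maps force every integer from $d$ to $\lceil 3d/2\rceil$. For even $d\geq 4$, smooth diffeomorphisms of the ball force every real number from $d$ to $2d-2$. The first result rests on an exact solution of the problem for the linear symmetries of an ellipse, and for the orientation preserving ones of a three dimensional ellipsoid: the optimal cost is the least action needed to turn the solid ellipsoid in a space with two more dimensions. This solution also provides an explicit transition from classical to multi-valued minimizers.
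\end{abstract}

\section{Introduction}

Arnold \cite{Arn66} showed that Euler's equations
\begin{align*}
\partial_t v+(v\cdot\nabla)v&=-\nabla p, & \diver v&=0,
\end{align*}
in a compact domain $X\subset\R^d$ with impermeable walls, describe the $L^2$ geodesics of the group of volume preserving diffeomorphisms of $X$. A shortest geodesic from the identity to a given map $s^*$ may fail to exist \cite{Shn94}, and Brenier \cite{Bre89} restored existence by letting each particle follow a random path. Write $\Leb$ for the uniform probability on $X$. A probability measure $\mu$ on the continuous paths $\omega:[0,1]\to X$ is an \emph{admissible flow} if $\omega(t)$ has law $\Leb$ for every $t$, and $\omega(1)=s^*(\omega(0))$ almost surely. The relaxed problem is
\begin{equation}
\label{eq:Relaxed}
\dist^2(s^*):=\min_{\mu\text{ admissible}}\ \int\!\!\int_0^1|\dot\omega(t)|^2\,dt\,d\mu(\omega).
\end{equation}
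A flow is \emph{deterministic} if $\omega$ is a function of $\omega(0)$. Otherwise its particles split. There may be many minimizers, but they share the same pressure gradient \cite{Bre93}.

In the analysis of their numerical scheme for \eqref{eq:Relaxed}, M\'erigot and Mirebeau \cite{MM16} measure the size of a flow by the number of paths needed to approximate it. With $W_2$ the quadratic Wasserstein distance over $\mH:=H^1([0,1],\R^d)$, they set
\begin{align*}
h_N(\mu)&:=\inf_{\omega_1,\dots,\omega_N\in\mH}W_2\Big(\mu,\frac1N\sum_{1\leq i\leq N}\delta_{\omega_i}\Big), &
\Dq(\mu)&:=\limsup_{N\to\infty}\frac{\ln N}{-\ln h_N(\mu)},
\end{align*}
and call $\Dq(\mu)$ the \emph{flow dimension}. Denoting by $\Db$ the upper box dimension in $\mH$, they prove \cite[\S3]{MM16} that
\begin{equation}
\label{eq:QuantBox}
\Dq(\mu)\leq\max\{2,\Db(\supp\mu)\},
\end{equation}
and that minimizers have dimension between $d$ and $2d$ when $\nabla p$ is Lipschitz. They exhibit minimizers of dimension $3$ and $4$ for the map $-\Id$ of the disk. For a Beltrami flow on the square, their computations suggest a dimension strictly between $2$ and $3$.

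The high dimensions in the disk are however optional, since the two rigid rotations are minimizers as well. The examples that we know in which smooth data impose a dimension above $d$ derive from Brenier's reflection of an interval \cite{Bre89,BFS09}, and have dimension $d+1$. This paper addresses the following question: \emph{which numbers are the dimension of the unique minimizer of \eqref{eq:Relaxed}, for some smooth $s^*$?}

\subsection{Rigid body construction and main results}

Our first result shows that neither the bound $d+1$ nor integrality holds in general.

\begin{theorem}
\label{th:Dimension}
Let $d\geq2$. In each of the following cases there exist a convex body $X\subset\R^d$ and a $C^\infty$ volume preserving diffeomorphism $s^*$ of $X$, such that \eqref{eq:Relaxed} has a unique minimizer $\mu$, the pressure is $C^\infty$, and
\begin{equation*}
\Dq(\mu)=\Db(\supp\mu)=D.
\end{equation*}
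\begin{itemize}
\item (Splitting) $D$ is any integer with $d<D\leq\lceil3d/2\rceil$. The map $s^*$ is then linear, and $\mu$ has a density on a linear space of paths of dimension $D$.
\item (Oscillation) $d\geq4$, and $D$ is any real number with $d<D\leq2d-2$ if $d$ is even, or $d<D\leq2d-3$ if $d$ is odd. The domain is then the unit ball, and $\mu$ is deterministic.
\end{itemize}
\end{theorem}

For instance, turning a suitable elliptic cylinder upside down forces dimension $5$ in $\R^3$. The second point shows that a non-integer flow dimension does not by itself indicate that particles split.

The splitting examples are assembled from exact solutions in ellipsoids, which we now describe. Let $\mB$ be the unit ball of $\R^d$ and let $X=K\mB$, with $K$ diagonal and positive. The linear maps preserving $X$ are
\begin{equation*}
s^*=KUK^{-1},\qquad U\in O(d).
\end{equation*}
For $n\geq d$ let $\mV_n:=\{A\in\R^{d\times n};\ AA^T=\Id\}$. A \emph{competitor} is an $H^1$ path $A:[0,1]\to\mV_n$ with $A(0)=[\Id\ 0]$ and $A(1)=[U\ 0]$. It defines a rigid motion $x\mapsto A(t)^Tx$ of the solid $X$ inside $\R^n$. The least action of such a motion is
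\begin{equation}
\label{eq:Rigid}
L_n(U):=\inf_A\int_0^1\!\!\int_X|\dot A^Tx|^2\,d\Leb(x)\,dt=\inf_A\frac1{d+2}\int_0^1|K\dot A|^2\,dt,
\end{equation}
where matrices carry the Frobenius norm.

For $n\leq d+2$, let $\sigma_n$ be the law of the first $n$ coordinates of a uniform point on the sphere $S^{d+1}\subset\R^{d+2}$. By Archimedes' theorem $\sigma_d$ is uniform on $\mB$. Since $\sigma_n$ is rotation invariant, the law $\mu_A$ of the path
\begin{equation}
\label{eq:Shadow}
t\mapsto KA(t)\xi,\qquad\xi\sim\sigma_n,
\end{equation}
is an admissible flow for every competitor $A$. We call it the \emph{shadow} of $A$. The first $d$ coordinates of $\xi$ give the initial position of a particle, and the others describe how it splits.

\begin{theorem}
\label{th:Ellipsoid}
Assume that $d=2$, or that $d=3$ and $\det U=1$. Then
\begin{equation*}
\dist^2(KUK^{-1})=L_{d+2}(U),
\end{equation*}
and the shadow of any optimal competitor in $\mV_{d+2}$ minimizes \eqref{eq:Relaxed}. The pressure is quadratic in space and analytic in time. Furthermore:
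\begin{itemize}
\item (Reflections) If $d=2$ and $\det U=-1$, the minimizer is unique and has dimension $3$. It is the shadow of an elliptic plate tumbling freely in $\R^3$.
\end{itemize}
Let now $d=3$, let the entries of $K$ be distinct, and let $U$ be the rotation of angle $\theta$ about a unit vector $u$.
\begin{itemize}
\item (Transition) If $u_1u_2u_3\neq0$, there exists $\theta_*\in(0,\pi)$ with the following properties. At $\theta=\theta_*$ the minimizer is unique and is a classical flow of linear maps. For $\theta$ slightly larger, and on an open set of rotations containing these ones, the minimizer is unique and has dimension $4$: almost every particle spreads over a segment.
\item (Half-turns) If exactly one coordinate of $u$ vanishes and $\theta=\pi$, the minimizer is unique and has dimension $4$: almost every particle spreads over an ellipse.
\end{itemize}
\end{theorem}

The transition is an exact counterpart of the one observed numerically in \cite{MM16}. The restriction on $d$ has a reason: when $d\geq5$, rigid bodies may do strictly better than any fluid, see Proposition~\ref{prop:Failure}.

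The closest earlier work is by Brenier. His solutions on the interval and the disk \cite{Bre89}, studied further in \cite{BFS09}, are shadows with $K=\Id$ and $U=-\Id$, and Lemma~\ref{lem:Calibration} below is his optimality argument. In \cite{Bre13} he recalls that rigid motions, which are the case $n=d=3$ of \eqref{eq:Shadow}, solve Euler's equations in an ellipsoid with a quadratic pressure. He observes that they may be minimal in $SO(3)$ without being minimal among fluid flows. Theorem~\ref{th:Ellipsoid} identifies what replaces them. The device of adding columns until one of them is unused comes from low rank methods in semidefinite programming \cite{BM03}.

\paragraph{Outline.} Quadratic pressures are studied in \S\ref{sec:Quadratic}, where Theorem~\ref{th:Ellipsoid} is proved except for its last point. That point and Theorem~\ref{th:Dimension} (Splitting) are established in \S\ref{sec:Splitting}. Theorem~\ref{th:Dimension} (Oscillation) is proved in \S\ref{sec:Oscillation}.

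\begin{remark}[Scope]
The flows of Theorem~\ref{th:Dimension} (Oscillation) are fractal for the two notions of dimension used in \cite{MM16}, but they are concentrated on a set of Hausdorff dimension $d$. We do not know whether smooth data can force dimension $2d$ when $d\geq2$, or a non-integer dimension when $d\leq3$. In particular we make no claim about the Beltrami flow.
\end{remark}

\section{Quadratic pressures}
\label{sec:Quadratic}

We give criteria for optimality and uniqueness in \S\ref{subsec:Criteria}, obtain the pressure from the rigid body problem in \S\ref{subsec:Rigid}, and establish the transition in \S\ref{subsec:Transition}.

\subsection{Optimality and uniqueness}
\label{subsec:Criteria}

Here $X$ is any convex body and $s^*$ is a linear map preserving it. Let $Q(t)$, $t\in[0,1]$, be a continuous field of symmetric $d\times d$ matrices. Newton's law for the pressure $p(t,x)=\frac12x\cdot Q(t)x$ reads
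\begin{equation}
\label{eq:Newton}
\ddot\omega=-Q\omega.
\end{equation}
Set $\cQ(\omega):=\int_0^1(|\dot\omega|^2-\omega\cdot Q\omega)\,dt$. If $\omega$ solves \eqref{eq:Newton} and $\zeta\in H^1_0$, an integration by parts gives
\begin{equation}
\label{eq:Pythagoras}
\cQ(\omega+\zeta)=\cQ(\omega)+\cQ(\zeta).
\end{equation}
We say that $Q$ is \emph{stable} if $\cQ\geq0$ on $H^1_0$. In that case $\cN:=\{\zeta\in H^1_0;\ \cQ(\zeta)=0\}$ is the space of solutions of \eqref{eq:Newton} which vanish at both ends. Its dimension $\kappa\leq d$ is called the \emph{nullity}.

We say that $Q$ \emph{calibrates} $s^*$ if it is stable, and \eqref{eq:Newton} has a matrix solution $C$ with $C(0)=\Id$ and $C(1)=s^*$. The space $\cP$ of solutions satisfying $\omega(1)=s^*\omega(0)$ then has dimension $d+\kappa$.

\begin{lemma}
\label{lem:Calibration}
If $Q$ calibrates $s^*$, then every admissible flow $\mu$ has action at least
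\begin{equation*}
c_Q:=\int_X\Big(\cQ(Cx)+\int_0^1x\cdot Q(t)x\,dt\Big)\,d\Leb(x),
\end{equation*}
with equality if and only if $\mu(\cP)=1$.
\end{lemma}

\begin{proof}
Assume that the action is finite. For almost every path, $\zeta:=\omega-C\omega(0)$ belongs to $H^1_0$. By incompressibility and \eqref{eq:Pythagoras}, the action equals $c_Q+\int\cQ(\zeta)\,d\mu$.
\end{proof}

Uniqueness is thus a problem of tomography, which we treat by the moment argument of \cite{Ren52,CFR07}.

\begin{definition}
A path of matrices $Y:[0,1]\to\R^{d\times n}$ is \emph{determining} if no nonzero polynomial on $\R^n$ vanishes on the row spaces of all the $Y(t)$.
\end{definition}

\begin{lemma}
\label{lem:Uniqueness}
Let $Q$ calibrate $s^*$, and let $\mu$ be an admissible flow with $\mu(\cP)=1$. Let the columns of $Y$ form a basis of $\cP$. If $Y$ is determining, then $\mu$ is the unique minimizer of \eqref{eq:Relaxed}. This is the case whenever $\kappa\leq1$.
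\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Calibration}, any minimizer is the law of $t\mapsto Y(t)\xi$, where $\xi$ has some law $F$ on $\R^{d+\kappa}$. The support of $F$ is compact since the paths stay in $X$. For each integer $l$, incompressibility prescribes the value of the polynomial $\eta\mapsto\int(\eta\cdot\xi)^l\,dF(\xi)$ at all points $\eta=Y(t)^Tc$, $c\in\R^d$. If $Y$ is determining, all moments of $F$ are therefore prescribed, and so is $F$.

Each $Y(t)$ has rank $d$, since $\mu$ is incompressible. This settles the case $\kappa=0$. If $\kappa=1$, the row spaces are hyperplanes which depend continuously on $t$. They are not all equal, since the columns of $Y$ are independent as paths. Hence there are infinitely many of them, whereas a nonzero polynomial has finitely many linear factors.
\end{proof}

\begin{lemma}
\label{lem:Sign}
If $Q$ calibrates $s^*$ and $\kappa=d$, then $\det s^*$ has the sign of $(-1)^d$.
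\end{lemma}

\begin{proof}
Let $S$ be the matrix solution of \eqref{eq:Newton} with $S(0)=0$ and $\dot S(0)=\Id$. Suppose that $S(t_0)c=0$ for some $0<t_0<1$. The path equal to $Sc$ on $[0,t_0]$ and to zero afterwards is a zero of $\cQ$, hence solves \eqref{eq:Newton}, so that $c=0$. Thus $\det S>0$ on $(0,1)$.

Since $\kappa=d$ we have $S(1)=0$. The Wronskian $C^T\dot S-\dot C^TS$ is constant, which gives $(s^*)^T\dot S(1)=\Id$. We conclude by observing that $S(t)\sim(t-1)\dot S(1)$ as $t\to1$.
\end{proof}

The last lemma of this subsection computes dimensions.

\begin{lemma}
\label{lem:Lower}
Let $\mu'\leq\mu$ be a measure of mass $m$, which gives mass at most $m/(2N)$ to every ball of $\mH$ of radius $\rho$. Then $h_N(\mu)^2\geq m\rho^2/2$.

In particular let $D\geq3$, and let $\mu$ be the image under an injective linear map of a compactly supported density on $\R^D$, or of the uniform measure on $S^D$. Then $\Dq(\mu)=\Db(\supp\mu)=D$.
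\end{lemma}

\begin{proof}
Any $N$ balls of radius $\rho$ miss a mass at least $m/2$, which proves the first point. For the second, restrict $\mu$ to a set where the density is bounded and take $\rho=cN^{-1/D}$. This gives $\Dq(\mu)\geq D$. Clearly $\Db(\supp\mu)\leq D$, and \eqref{eq:QuantBox} concludes.
\end{proof}

\subsection{The pressure of the rigid body}
\label{subsec:Rigid}

We return to $X=K\mB$ and $s^*=KUK^{-1}$, in any dimension $d$. Set $L(U):=\inf_nL_n(U)$, and call a competitor \emph{optimal} if its action is $L(U)$.

Suppose that $A$ is a competitor and that the columns $Y_i$ of $Y=KA$ solve \eqref{eq:Newton}, for some field $Q$. Let $Y'=KA'$ come from another competitor. We append zero columns so that $Y$ and $Y'$ have the same size. Since $YY^T=Y'Y'^T=K^2$, identity \eqref{eq:Pythagoras} gives
\begin{equation}
\label{eq:Compare}
\int_0^1|\dot Y'|^2\,dt=\int_0^1|\dot Y|^2\,dt+\sum_i\cQ(Y_i'-Y_i).
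\end{equation}
In particular $A$ is optimal as soon as $Q$ is stable. The converse is the following proposition.

\begin{proposition}
\label{prop:Multiplier}
There is a unique field $Q$ such that a competitor $A$ is optimal if and only if the columns of $KA$ solve \eqref{eq:Newton}. It is analytic and calibrates $s^*$. In addition:
\begin{itemize}
\item[(i)] There is an optimal competitor in $\mV_{d+\kappa}$, and $c_Q=L(U)$.
\item[(ii)] $Q$ depends continuously on $(K,U)$, and $\kappa$ is upper semi-continuous.
\end{itemize}
\end{proposition}

\begin{proof}
Let $n=2d+1$. The set $K\mV_n=\{Y;\ YY^T=K^2\}$ is a compact connected analytic submanifold of $\R^{d\times n}$, whose normal space at $Y$ consists of the products $QY$ with $Q$ symmetric. Hence $L_n(U)$ is attained by an analytic geodesic $Y=KA$, and $\ddot Y=-QY$ where $Q=-\ddot YY^TK^{-2}$ is symmetric and analytic.

The solutions of \eqref{eq:Newton} form a space of dimension $2d<n$, so there is a unit vector $e$ with $A(t)e=0$ for all $t$. Given a smooth $\zeta\in H^1_0$, set $z:=K^{-1}\zeta$ and
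\begin{equation*}
A_\ve:=(\Id+\ve^2zz^T)^{-\frac12}(A+\ve ze^T).
\end{equation*}
This is a competitor in $\mV_n$, and $(KA_\ve-Y)/\ve\to\zeta e^T$ in $H^1$ as $\ve\to0$. By minimality and \eqref{eq:Compare} we get $\cQ(\zeta)\geq0$. Thus $Q$ is stable.

Now \eqref{eq:Compare} shows that $A$ is optimal, and that a competitor $A'$ is optimal exactly when all the $Y_i'-Y_i$ lie in $\cN$, that is when the columns of $KA'$ solve \eqref{eq:Newton}. This property determines $Q$, since $Y(t)$ has rank $d$. The matrix $C:=[Y_1\cdots Y_d]K^{-1}$ shows that $Q$ calibrates $s^*$.

The last $n-d$ columns of $Y$ belong to $\cN$. After an orthogonal change of the last $n-d$ coordinates, at most $\kappa$ of them are nonzero, and we delete the others. The covariance matrix of $\Leb$ is $K^2/(d+2)$, hence
\begin{equation*}
(d+2)\,c_Q=\sum_{i\leq d}\cQ(Y_i)+\int_0^1\tr(QK^2)\,dt=\int_0^1|\dot Y|^2\,dt,
\end{equation*}
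where we used that $\cQ(Y_i)=0$ for $i>d$. This proves (i).

Along a convergent sequence of data $(K,U)$, minimizing geodesics of $\mV_{2d+1}$ converge in $C^2$, up to extraction, to a minimizing geodesic. The formula for $Q$ and its uniqueness give the continuity of $Q$. Finally $\kappa=\dim\ker S(1)$, with $S$ as in Lemma~\ref{lem:Sign}, and this quantity is upper semi-continuous.
\end{proof}

\paragraph{Proof of the main assertion of Theorem~\ref{th:Ellipsoid}.}
One has $\kappa\leq2$: this is trivial if $d=2$, and follows from Lemma~\ref{lem:Sign} if $d=3$ and $\det U=1$. Hence $L_{d+2}(U)=L(U)=c_Q$. The shadow of an optimal competitor is admissible and concentrated on $\cP$, so by Lemma~\ref{lem:Calibration} it is a minimizer, of action $c_Q$. All minimizers are concentrated on $\cP$, so the pressure is $\frac12x\cdot Q(t)x$.

\paragraph{Reflections.}
Let $d=2$ and $\det U=-1$. Then $\kappa\leq1$ by Lemma~\ref{lem:Sign}. There is no competitor in $\mV_2=O(2)$, so $\kappa=1$ and there is an optimal $A$ in $\mV_3$ whose last column is not identically zero. The columns of $KA$ are then a basis of $\cP$. The shadow $\mu_A$ is the unique minimizer by Lemma~\ref{lem:Uniqueness}. Since $\sigma_3$ has a density, the dimension is $3$ by Lemma~\ref{lem:Lower}. \qed

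\subsection{The transition in dimension three}
\label{subsec:Transition}

Let $d=3$, and let $K$ have distinct entries. The set
\begin{equation*}
\cC:=\{U\in SO(3);\ L_3(U)=L(U)\}
\end{equation*}
is closed, since $L_3$ and $L=L_7$ are squared Riemannian distances. If $U\in\cC$, there is an optimal competitor $A$ with values in $SO(3)$. In terms of the antisymmetric matrix $W:=\dot AA^T$, equation \eqref{eq:Newton} reads
\begin{equation}
\label{eq:Spin}
-Q=K(\dot W+W^2)K^{-1}.
\end{equation}
The first lemma follows the proof of \cite[Theorem 3.1]{Bre13}.

\begin{lemma}
\label{lem:HalfTurn}
A half-turn which belongs to $\cC$ has a coordinate axis as its axis.
\end{lemma}

\begin{proof}
Since $U^2=\Id$, the path $\tilde A(t):=A(1-t)U$ is also an optimal competitor. Hence $\tilde W(t):=-W(1-t)$ satisfies \eqref{eq:Spin} with the same $Q$. Separating the antisymmetric and symmetric parts of $K^{-1}QK$, we find that $W-\tilde W$ is constant and that $W^2=\tilde W^2$.

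In dimension three the latter means $\tilde W(t)=\pm W(t)$. The constant $W-\tilde W=2W(1/2)$ is nonzero, because $A$ has constant speed. Thus $\tilde W=-W$, and $W$ is constant. By \eqref{eq:Spin} the matrix $KW^2K^{-1}$ is symmetric, so $W^2$ commutes with $K^2$. Its kernel, which is the axis of $U=e^W$, is therefore a coordinate axis.
\end{proof}

The second lemma uses a transposed solution, in the manner of Dedekind's theorem on fluid ellipsoids \cite{Cha69}.

\begin{lemma}
\label{lem:Simple}
Let $U\in\cC$ be the rotation of angle $\theta\in(0,\pi)$ about $u$, where $u_1u_2u_3\neq0$. Then $\kappa\leq1$.
\end{lemma}

\begin{proof}
Define $\check A(t)\in SO(3)$ by $\frac d{dt}\check A=-W\check A$ and $\check A(0)=\Id$. Transposing \eqref{eq:Spin} gives $-Q=K^{-1}(-\dot W+W^2)K$. Hence $K^{-1}\check A$ solves \eqref{eq:Newton}, as does $KA$.

Let $\zeta\in\cN$. Its Wronskians with these two matrix solutions are constant, so that
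\begin{align*}
K\dot\zeta(0)&=U^TK\dot\zeta(1), & K^{-1}\dot\zeta(0)&=\check A(1)^TK^{-1}\dot\zeta(1).
\end{align*}
The vector $y:=K\dot\zeta(0)$ thus satisfies $|K^{-2}y|=|K^{-2}Uy|$. In other words, with $\Lambda:=K^{-4}=\diag(\lambda_1,\lambda_2,\lambda_3)$, the quadratic form of matrix $U^T\Lambda U-\Lambda$ vanishes on a subspace of dimension $\kappa$.

A quadratic form on $\R^3$ which vanishes on a plane is degenerate. However, writing $\Delta:=(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)(\lambda_3-\lambda_1)$ and using Rodrigues' formula,
\begin{align*}
\det(U^T\Lambda U-\Lambda)=\det(\Lambda U-U\Lambda)&=\Delta\,(U_{12}U_{23}U_{31}-U_{21}U_{32}U_{13})\\
&=-4\Delta\sin\theta\,(1-\cos\theta)\,u_1u_2u_3\neq0.\qedhere
\end{align*}
\end{proof}

\paragraph{Proof of Theorem~\ref{th:Ellipsoid} (Transition).}
Let $U_\theta$ be the rotation of angle $\theta$ about $u$, and let $\theta_*$ be the largest $\theta\in[0,\pi]$ such that $U_\theta\in\cC$. At $U=\Id$ one has $Q=0$ and $\kappa=0$. By Proposition~\ref{prop:Multiplier}, the nullity vanishes for nearby rotations, which therefore belong to $\cC$. Hence $\theta_*>0$, while $\theta_*<\pi$ by Lemma~\ref{lem:HalfTurn}.

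At $\theta_*$ we have $\kappa\leq1$ by Lemma~\ref{lem:Simple}. The linear flow $KA(t)K^{-1}$ is thus the unique minimizer, by Lemma~\ref{lem:Uniqueness}.

The set of rotations $U\notin\cC$ with $\kappa\leq1$ is open, and it contains $U_\theta$ for $\theta$ slightly larger than $\theta_*$. For such a rotation there is an optimal competitor in $\mV_4$, and its last column is not identically zero. Its shadow is the unique minimizer by Lemma~\ref{lem:Uniqueness}, and has dimension $4$ by Lemma~\ref{lem:Lower}. Given the initial position $x$, the coordinate $\xi_4$ has the arcsine law on the interval $\xi_4^2\leq1-|K^{-1}x|^2$. \qed

\section{Splitting in several directions}
\label{sec:Splitting}

A product of minimizers is a minimizer, but other couplings of the factors may be incompressible too. We exclude them by choosing factors whose motions are algebraically unrelated. Throughout, $\cM$ denotes the field of fractions of the real analytic functions on $[0,1]$.

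\subsection{The tumbling plate}

Let $K=\diag(a,b)$ with $a>b$, and let $U$ be the reflection which fixes $(\cos\phi,\sin\phi)$. We call it \emph{oblique} if it is not diagonal. Let $A$ be an optimal competitor in $\mV_3$. The unique minimizer $\mu_A$ determines the covariances $A(t)A(t')^T$, so $A$ is unique up to the sign of its last column.

Denote by $A_1,A_2$ the rows of $A$, by $\nu:=A_1\times A_2$ the normal to the plate, and by
\begin{align*}
w_1&:=\dot A_2\cdot\nu, & w_2&:=\dot\nu\cdot A_1, & w_3&:=\dot A_1\cdot A_2
\end{align*}
the components of its angular velocity. Then
\begin{equation*}
|K\dot A|^2=I_1w_1^2+I_2w_2^2+I_3w_3^2,\qquad(I_1,I_2,I_3):=(b^2,a^2,a^2+b^2).
\end{equation*}
The plate is thus a free top with moments of inertia $I_1<I_2<I_3$. We use the following classical facts \cite[\S37]{LL76}.
\begin{itemize}
\item The angular momentum $m\in\R^3$ is constant, and $I_3w_3=m\cdot\nu$.
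\item Either $w$ is constant and directed along a coordinate axis, or each $w_i$ is a nonzero multiple of one of Jacobi's functions $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ of modulus in $(0,1]$, composed with a non-constant real affine function of $t$. In the second case $w_3$ is meromorphic on $\mathbb C$, and the imaginary parts of its poles are unbounded.
\item If $w$ is not constant and $w(0)$ is close to $(\pm\pi,0,0)$, then $w_3$ is periodic. Its period is a continuous function of $a$, $b$ and the $w_i(0)^2$. As $w(0)\to(\pm\pi,0,0)$ it tends to
\begin{equation}
\label{eq:Period}
2\sqrt{\frac{I_2I_3}{(I_2-I_1)(I_3-I_1)}}=2\sqrt{\frac{a^2+b^2}{a^2-b^2}}.
\end{equation}
\end{itemize}
A steady rotation about a coordinate axis cannot end at an oblique reflection. For oblique reflections we are therefore in the second case.

\begin{lemma}
\label{lem:Transcendence}
\begin{itemize}
\item[(i)] For every oblique reflection, $w_3$ is transcendental over the field $\R(\cos\pi t,\sin\pi t)$.
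\item[(ii)] For every subfield $\cF\subset\cM$ finitely generated over $\R$, there exist an ellipse and an oblique reflection for which $w_3$ is transcendental over $\cF$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $\sum_{l\leq r}c_lw_3^l=0$, where the $c_l$ are trigonometric polynomials and $c_r\neq0$. This identity extends to $\mathbb C$, and forces $c_r$ to vanish at every pole of $w_3$. But the zeros of a nonzero trigonometric polynomial have bounded imaginary parts.

(ii) Take $b=1$ and $a\in[2,3]$. For $\phi=0$, the competitor with rows $(1,0,0)$ and $(0,\cos\pi t,\sin\pi t)$ is optimal by \eqref{eq:Compare}, since $Q=\diag(0,\pi^2)$ is stable. It has $w=(\pi,0,0)$.

By compactness of minimizing geodesics, and uniqueness of $A$ up to a sign, the numbers $w_i(0)^2$ depend continuously on $(a,\phi)$. Fix a small $\phi>0$. The period of $w_3$ is then a continuous function of $a\in[2,3]$, close to \eqref{eq:Period}, hence not constant. It takes uncountably many values, so we can select infinitely many functions $w_3$ whose frequencies are rationally independent.

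These functions are algebraically independent over $\R$. Indeed a polynomial relation between finitely many of them extends to all $t\in\R$. By Kronecker's theorem the polynomial then vanishes on the product of their ranges, which has non-empty interior. Since $\cF$ has finite transcendence degree, one of the selected functions is transcendental over $\cF$.
\end{proof}

\begin{remark}[A test case]
Differentiating $YY^T=K^2$ twice gives $QK^2+K^2Q=2\dot Y\dot Y^T$. The pressure for the reflection of an ellipse is therefore
\begin{equation*}
p(t,x)=\frac{w_2^2+w_3^2}2\,x_1^2+\frac{w_1^2+w_3^2}2\,x_2^2-\frac{2ab}{a^2+b^2}\,w_1w_2\,x_1x_2.
\end{equation*}
Together with \eqref{eq:Shadow}, this provides a two dimensional benchmark for numerical schemes, with a unique multi-valued solution and a time dependent pressure.
\end{remark}

\subsection{Products}

We write $Y\oplus Y'$ for a block diagonal matrix. Its row space is the product of the row spaces of $Y$ and $Y'$.

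\begin{lemma}
\label{lem:Product}
Let $Y:[0,1]\to\R^{d\times n}$ be analytic and determining, and let $\cF\subset\cM$ be the field generated over $\R$ by its entries. Let $A$ be the motion of a plate for which $w_3$ is transcendental over $\cF$. Then $Y\oplus A$ is determining.
\end{lemma}

\begin{proof}
The row space of $A(t)$ is $\nu(t)^\perp$. Suppose that a nonzero polynomial $P(\eta,y)$ on $\R^n\times\R^3$ vanishes on all the row spaces of $Y\oplus A$. One of the coefficients of $P$, regarded as a polynomial in $y$, is a nonzero polynomial in $\eta$. Since $Y$ is determining, there is thus $c\in\R^d$ such that $\tilde P(y):=P(Y^Tc,y)$ is a nonzero element of $\cF[y_1,y_2,y_3]$.

As $\nu_3(0)=1$, we may define $\rho_1:=\nu_1/\nu_3$ and $\rho_2:=\nu_2/\nu_3$ in $\cM$. For all real $y_1,y_2$ we have in $\cM$
\begin{equation*}
\tilde P(y_1,y_2,-\rho_1y_1-\rho_2y_2)=0.
\end{equation*}
For $(y_1,y_2)$ in a dense subset of $\R^2$, the polynomial $\tilde P(y_1,y_2,\cdot)$ is nonzero, so that $\rho_1y_1+\rho_2y_2$ is algebraic over $\cF$. Two linearly independent choices show that $\rho_1$ and $\rho_2$ are algebraic over $\cF$. Since $\nu_3^2=(1+\rho_1^2+\rho_2^2)^{-1}$, so are the components of $\nu$, and finally $w_3=m\cdot\nu/I_3$. This is a contradiction.
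\end{proof}

The first factor of our products is Brenier's reflection of $[-1,1]$. It is the shadow of
\begin{equation*}
A^0(t):=(\cos\pi t,\sin\pi t),
\end{equation*}
with $Q=\pi^2$ and $\kappa=1$. The path $A^0$ is determining, since its row spaces cover $\R^2$.

\paragraph{Proof of Theorem~\ref{th:Dimension} (Splitting).}
Let $k:=D-d$, so that $k\geq1$ and $r:=d-2k+1\geq0$. By Lemmas~\ref{lem:Transcendence} (ii) and \ref{lem:Product}, we can choose successively $k-1$ ellipses $K_i\mB$ and reflections $U_i$, with optimal competitors $A^i$, such that
\begin{equation}
\label{eq:Blocks}
A:=A^0\oplus A^1\oplus\dots\oplus A^{k-1}\oplus\Id_r
\end{equation}
is determining. The last block is harmless, since its row space is all of $\R^r$. Set
\begin{align*}
X&:=[-1,1]\times K_1\mB\times\dots\times K_{k-1}\mB\times[-1,1]^r,\\
s^*&:=(-1)\oplus K_1U_1K_1^{-1}\oplus\dots\oplus K_{k-1}U_{k-1}K_{k-1}^{-1}\oplus\Id_r.
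\end{align*}
The direct sum $Q$ of the fields of the factors, with zero on the last block, calibrates $s^*$ and has nullity $k$. Let $K:=1\oplus K_1\oplus\dots\oplus K_{k-1}\oplus\Id_r$. The $d+k$ columns of $KA$ form a basis of $\cP$, and $KA$ has the same row spaces as $A$.

Let $\mu$ be the product of the $k$ shadows and of the flow at rest on $[-1,1]^r$. It is admissible, and has a density on $\cP$. By Lemma~\ref{lem:Uniqueness} it is the unique minimizer, and by Lemma~\ref{lem:Lower} its dimension is $d+k$. \qed

\paragraph{Proof of Theorem~\ref{th:Ellipsoid} (Half-turns).}
Up to a permutation of the coordinates $u_1=0$, so that $U=(-1)\oplus U_1$ where $U_1$ is an oblique reflection. The path $A:=A^0\oplus A^1$ is, after reordering its columns, a competitor in $\mV_5$. It is optimal by \eqref{eq:Compare}, since the direct sum of the two fields is stable. The nullity is $2$, and the columns of $KA$ form a basis of $\cP$.

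By Lemmas~\ref{lem:Transcendence} (i) and \ref{lem:Product}, $A$ is determining. Its shadow is thus the unique minimizer. It is a linear image of the uniform measure on $S^4$, hence has dimension $4$. Given the initial position, $(\xi_4,\xi_5)$ is uniform on a circle. \qed

\medskip
The same blocks show that \eqref{eq:Shadow} cannot in general be extended beyond $n=d+2$.

\begin{proposition}
\label{prop:Failure}
For every $d\geq5$ there exist $K$ and $U\in O(d)$ such that, in the ellipsoid $K\mB$, one has $\dist^2(KUK^{-1})>L(U)$.
\end{proposition}

\begin{proof}
Take $A$, $K$, $Q$ and $s^*$ as in \eqref{eq:Blocks} and below it, with $k=3$, but use the domain $K\mB$. By \eqref{eq:Compare} and Proposition~\ref{prop:Multiplier} we have $c_Q=L(U)$. If the announced inequality fails, Lemma~\ref{lem:Calibration} provides a probability $F$ on $\R^{d+3}$ such that $A(t)\xi$ is uniform on $\mB$ for all $t$, when $\xi\sim F$.

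Let $\gamma_l$ be the mean of $x_1^{2l}$ over $\mB$. The polynomial identity
\begin{equation*}
\int(\eta\cdot\xi)^{2l}\,dF(\xi)=\gamma_l|\eta|^{2l}
\end{equation*}
holds on the row spaces of $A$, hence on all of $\R^{d+3}$. Since $\gamma_l\leq1$, letting $l\to\infty$ shows that $F$ is supported in the unit ball. But $l=1$ gives $\int|\xi|^2\,dF=(d+3)/(d+2)>1$.
\end{proof}

\section{Non-integer dimensions}
\label{sec:Oscillation}

We prove Theorem~\ref{th:Dimension} (Oscillation). Until the last paragraph, $d\geq4$ is even and $X=\mB$. A \emph{complex structure} is an orthogonal matrix $J$ with $J^2=-\Id$. All the rotations $e^{\pi tJ}$ reach $-\Id$ at time $1$. We stop each sphere $|x|=r$ slightly before this half-turn. The remaining angle suffices to select $J=J(r)$, and yet it can be so small that the oscillations of $J$ leave the final map smooth.

\subsection{Smooth data with a prescribed oscillation}

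\begin{proposition}
\label{prop:Twist}
Let $r\in(0,1]\mapsto J(r)$ be any smooth path of complex structures. There exists a $C^\infty$ volume preserving diffeomorphism $s^*$ of $\mB$, with a $C^\infty$ pressure and a unique minimizer $\mu$. This minimizer is deterministic, and is the image under a bi-Lipschitz map of the law $\pi_J$ of $(x,J(|x|)x)$, $x\sim\Leb$.
\end{proposition}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth and non-decreasing, zero on $(-\infty,1/2]$ and positive elsewhere. The functions $\chi(2^n|x|)$ and $\chi(2^n|x|)J(|x|)$ are smooth on $\mB$. Choose $0<c_n\leq2^{-n}$ such that their products by $c_n$ have $C^n$ norm at most $2^{-n}$, and set
\begin{align*}
\ve(r)&:=\sum_{n\geq1}c_n\chi(2^nr), & \alpha(r)&:=\pi-\ve(r).
\end{align*}
Then $\ve$ is non-decreasing, $0<\ve\leq1$ on $(0,1]$, and both $\ve(|x|)$ and $\ve(|x|)J(|x|)$ are smooth on $\mB$. With all functions evaluated at $r=|x|$, define
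\begin{equation*}
s(t,x):=\cos(t\alpha)\,x+\sin(t\alpha)\,Jx.
\end{equation*}
Each $s(t,\cdot)$ rotates every sphere centered at the origin, hence preserves $\Leb$. The final map and its inverse are
\begin{equation*}
(s^*)^{\pm1}(x)=-\cos(\ve)\,x\pm\frac{\sin\ve}\ve\,(\ve J)x,
\end{equation*}
and both are smooth on $\mB$.

The paths $s(\cdot,x)$ obey Newton's law for the pressure $p(x):=\int_0^{|x|}\alpha(r)^2r\,dr$, whose gradient $\alpha^2x$ is smooth. The eigenvalues of $\nabla^2p$ are $\alpha^2$ and $\alpha^2+2r\alpha\alpha'$, which are less than $\pi^2$ away from the origin. Thus $\pi^2|x|^2-2p(x)$ is strictly convex on $\mB$. By Wirtinger's inequality, the functional
\begin{equation*}
\int_0^1\big(|\dot\omega|^2-2p(\omega)\big)\,dt=\int_0^1\big(|\dot\omega|^2-\pi^2|\omega|^2\big)\,dt+\int_0^1\big(\pi^2|\omega|^2-2p(\omega)\big)\,dt
\end{equation*}
is strictly convex on the paths in $\mB$ joining $x$ to $s^*(x)$. Its critical point $s(\cdot,x)$ is therefore its only minimizer. The mean of $\int_0^1p(\omega)\,dt$ is the same for all admissible flows, so $s$ is the unique minimizer of \eqref{eq:Relaxed}.

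Finally, $\mu$ is the image of $\pi_J$ under the map which sends $(x,v)\in\mB\times\mB$ to the path $\omega(t)=\cos(t\alpha(|x|))x+\sin(t\alpha(|x|))v$. This map is Lipschitz with values in $\mH$. So is its inverse, since $(x,v)$ is recovered from $\omega(0)$ and $\omega(1/2)$, and $\sin(\alpha/2)\geq\cos(1/2)$.
\end{proof}

\subsection{Choice of the oscillation}

Set $q:=d-2$ and $\beta:=D-d\in(0,q]$. Below, the constants $c,C>0$ depend only on $d$ and $D$.

Fix a complex structure $J_0$ with $J_0e_1=e_2$. For $\theta$ in $\R^q=\mathrm{span}(e_3,\dots,e_d)$ define
\begin{align*}
g_\theta&:=\exp(\theta e_2^T-e_2\theta^T), & J_\theta&:=g_\theta J_0g_\theta^T.
\end{align*}
Then $J_\theta e_1=e_2+\theta+O(|\theta|^2)$. By continuity of the differential in $\theta$, there exist $\sigma\in(0,1]$ and an open cone $\cU$ containing $e_1$ such that
\begin{equation}
\label{eq:Chart}
|J_\theta x-J_{\theta'}x|\geq\tfrac12|x|\,|\theta-\theta'|\qquad\text{for all }x\in\cU\text{ and }\theta,\theta'\in[0,\sigma]^q.
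\end{equation}
Introduce the scales and grids
\begin{align*}
\delta_n&:=2^{-n^2}, & M_n&:=\lfloor\sigma\delta_n^{-\beta/q}\rfloor, & G_n&:=\delta_n\{0,\dots,M_n-1\}^q.
\end{align*}
Fix $n_0\geq2$ such that $M_{n_0}\geq1$. For $n\geq n_0$ we have $c\,\delta_n^{-\beta}\leq M_n^q\leq\delta_n^{-\beta}$, and $G_n$ lies in the cube $[0,\sigma\delta_n^{1-\beta/q}]^q$.

We now define a smooth function $\theta:(0,1]\to[0,\sigma]^q$. It vanishes for $r\geq2^{-n_0}$. For $n\geq n_0$, cut $R_n:=[2^{-n-1},2^{-n}]$ into intervals of length $\delta_n$. On each of them let $\theta$ describe a loop in the convex hull of $G_n$, which vanishes near both ends and has length at most $2\delta_nM_n^q$. We require that it rests at each point of $G_n$ during a designated \emph{rest interval}, of length $\delta_n/(2M_n^q)$. To obtain such a loop, run through the grid by nearest neighbor steps and come back the same way.

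We apply Proposition~\ref{prop:Twist} with $J(r):=J_{\theta(r)}$. In view of \eqref{eq:QuantBox}, it remains to show that $\Db(\supp\mu)\leq D\leq\Dq(\mu)$.

\paragraph{Upper bound on the box dimension.}
Let $0<\rho<1/2$. We claim that the graph of $\theta$ above $R_n$ is covered by $C\rho^{-1-\beta}$ balls of radius $\rho$. If $\rho\geq\delta_n$, this holds because the graph lies in $[0,1]\times[0,\rho^{1-\beta/q}]^q$. If $\rho\leq\delta_n$, it holds because the graph is a curve of length at most $1+2M_n^q\leq3\rho^{-\beta}$.

The map $(r,\theta,u)\mapsto(ru,rJ_\theta u)$ is Lipschitz on $[0,1]\times[0,\sigma]^q\times S^{d-1}$. The part of $\supp\pi_J$ where $|x|\in R_n$ is therefore covered by $C\rho^{-1-\beta}\rho^{1-d}=C\rho^{-D}$ balls of radius $\rho$. The same is true of the part where $|x|\geq2^{-n_0}$. The part where $|x|\leq\rho/2$ fits in one ball, and only $O(|\ln\rho|)$ values of $n$ remain. Hence $\Db(\supp\mu)\leq D$.

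\paragraph{Lower bound on the quantization dimension.}
Let $E_n$ be the set of points $x\in\cU$ such that $|x|$ belongs to a rest interval in $R_n$. These intervals fill half of $R_n$, so $\Leb(E_n)\geq c\,2^{-nd}$. Set $\rho_n:=2^{-n-4}\delta_n$.

Consider $x,x'\in E_n$ whose images in $\supp\pi_J$ are within distance $\rho_n$, and let $\theta,\theta'\in G_n$ be the corresponding parameters. Then $|J_\theta x-J_{\theta'}x|\leq2\rho_n$. By \eqref{eq:Chart} we get $|\theta-\theta'|\leq\delta_n/2$, hence $\theta=\theta'$.

It follows that a subset of $\R^{2d}$ of diameter $\rho_n$ contains the images of points $x\in E_n$ which lie in one ball of radius $\rho_n$, and whose norms lie in at most two rest intervals. These points have measure at most
\begin{equation*}
C\rho_n^{d-1}\,\delta_nM_n^{-q}\leq C\delta_n^D.
\end{equation*}
We apply Lemma~\ref{lem:Lower} to the part of $\mu$ issued from $E_n$, with a radius $c\rho_n$. For large $n$ this yields
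\begin{equation*}
h_{N_n}(\mu)\geq c\,2^{-nd/2}\rho_n,\qquad\text{where }N_n:=\lfloor c\,2^{-nd}\delta_n^{-D}\rfloor.
\end{equation*}
Thus $\ln N_n\sim Dn^2\ln2$, whereas $-\ln h_{N_n}(\mu)\leq(1+o(1))\,n^2\ln2$. Hence $\Dq(\mu)\geq D$.

\paragraph{Odd dimensions.}
If $d\geq5$ is odd, we perform the construction in $\R^{d-1}$ with the value $D-1$, and leave the last coordinate at rest. This flow preserves the unit ball of $\R^d$. The proof of Proposition~\ref{prop:Twist} applies to it, with a pressure independent of $x_d$. The covering numbers are multiplied by $O(1/\rho)$. In the lower bound we replace $E_n$ with $E_n\times[-1/2,1/2]$, and the estimate on the measure gains a factor $\delta_n$. Both dimensions thus increase by one, which concludes the proof of Theorem~\ref{th:Dimension}. \qed

\end{document}
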